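# Collapse of AdaTron Learning due to Structural Data Bias: a Basin of Attraction of Width $N^{-1/\kappa}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line AdaTron learning, with learning rate $\eta$, from $N$ Gaussian inputs with mean $a=\mathcal O(N^0)$ and variance $1-a^2$. The teacher is locally stable for all $\eta<3$, whatever the bias. Nevertheless, if $\eta a^2>2$, a student at any fixed angle from the teacher aligns itself with the bias and stops learning for an exponentially long time. For $2/a^2<\eta<3$ we find how close to the teacher it must start in order to be safe. The basin of attraction has width $N^{-1/\kappa}$, where $\kappa>2$ solves $1+(\eta a^2-1)^{\kappa+1}=\eta a^2(\kappa+1)$, and on this scale the probability of success converges to a Weibull law. For $\eta a^2<2$ and $\eta<3$ the width of the basin does not shrink with $N$. We also obtain the coefficient of the $1/t$ learning curve in closed form. For $a^2>8/9$ the learning rate that minimises it lies inside the collapsing regime.

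## 1 Introduction

The AdaTron rule [1, 2] corrects a wrong answer in proportion to the confidence with which it was given. For unbiased inputs its on-line dynamics is well understood [2, 3]. The teacher attracts the student for $\eta<3$, and the generalisation error decays as $1/t$, much faster than the $t^{-1/3}$ of the perceptron rule.

Much less is known when every input component has a mean $a$ of order one. Sollich and Barber [4] treated linear networks. Rae, Heimel and Coolen [5] treated the perceptron rule, and found that the overlap between student and bias vector becomes a fast random variable with jumps of order one. In their analysis the perceptron rule first removes any initial alignment with the bias (their phase I) and then learns, whereas Hebbian learning fails. For the AdaTron they wrote down an integral equation for the fast variable and deferred its analysis. We know of no subsequent solution. The regime also lies outside the rigorous scaling limits of [6, 7]. In [7], for instance, the mean input has bounded norm, whereas here its norm is $a\sqrt N$.

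Here we ask whether an error-correcting rule can run phase I *backwards* and, if so, how close to the teacher it must start to avoid this. For the AdaTron the answer depends on $\nu=\eta a^2$. For $\nu<2$ and $\eta<3$ the teacher has a basin of finite width (Theorem 1). For $\nu>2$ a student at any fixed angle collapses onto the bias and merely repeats the previous label (Theorem 2).

The two tendencies compete when $\nu>2$ and $\eta<3$. A student at a small angle $\theta$ improves steadily, on a time scale of $N$ mistakes. Each mistake, however, carries a risk of order $\theta^\kappa$ of starting a fatal spike in the fast variable. We prove (Theorem 3) that

$$\mathbb P(\text{success})-\exp(-\Gamma N\theta_0^\kappa)\to0\qquad(N\to\infty),$$

with a constant $0<\Gamma<\infty$. Students that succeed have $E_g\approx\gamma/t$, in a logarithmically averaged sense (Theorem 4), where

$$\gamma=\frac{3-\eta a^2}{(1-a^2)\,\eta\,(3-\eta)} .\tag{1}$$

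Exponents like $\kappa$ go back to the work of Kesten [8] and Goldie [9] on random affine recursions. They have been used to explain heavy tails in stochastic gradient descent [10, 11], and exit times of such recursions are studied in [12]. The closest work is that of Gess and Heydecker [13], who determine the exponent governing the probability of a large loss spike in a shallow network with scalar input. The idea that spikes are polynomially rare, with an exponent fixed by a moment equation, belongs to these papers. What is new here is that the spikes are continually re-seeded by the remaining $N-2$ directions, which are themselves being learned. This produces a basin whose width depends on the dimension, and we obtain the full limit law at its edge.

## 2 Definitions

Fix $0<a<1$, $\eta>0$ and $\lambda\in\mathbb R$, and put

$$\sigma^2=1-a^2,\qquad \nu=\eta a^2,\qquad b=\nu-1,\qquad A=a(1,\dots,1)\in\mathbb R^N .$$

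The inputs are independent vectors $\xi\sim\mathcal N(A,\sigma^2I)$. They have the same mean and covariance as the $\pm1$ inputs of [5], to which Theorem 2 also applies. The teacher $B$ has $|B|=1$ and $B\cdot A=\lambda$.

An input is a *mistake* if $(J\cdot\xi)(B\cdot\xi)<0$. The student $J$ changes only on mistakes, according to

$$J'=J-\frac\eta N\,(J\cdot\xi)\,\xi .\tag{2}$$

We write $J_k$ for the student after $k$ mistakes, $t$ for the number of examples divided by $N$, and $E_g$ for the probability of a mistake. As in [5], $Q=J^2$, $R=J\cdot B$ and $S=J\cdot A$. The angle between $J$ and $B$ is $\theta$. Note that $R$ never decreases under (2).

The student **learns directly** if $\theta_k\to0$ and $\theta_k\le\pi/4$ for all $k$. For $\nu>2$ and a fixed small $\epsilon>0$, it **collapses** if

$$|\cos\theta|\le\epsilon,\qquad\left|\frac{S^2}{a^2NQ}-\frac{\nu-2}{\eta-2}\right|\le\epsilon\tag{3}$$

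holds for $e^{c(\epsilon)N}$ consecutive mistakes, with $c(\epsilon)>0$ supplied by Lemma 3. The two events are disjoint. In the state (3) the student answers $\operatorname{sgn}S$ to all but an exponentially small fraction of inputs.

With $U$ uniform on $(0,1)$, define the convex function

$$\Lambda(p)=\mathbb E|1-\nu U|^p,\qquad \Lambda(0)=1,\qquad\Lambda(2)=1-\nu+\nu^2/3 .$$

For $\nu>1$ one has $\Lambda(p)=(1+b^{p+1})/[\nu(p+1)]$. If $2<\nu<3$, then $\Lambda(2)<1$ and $\Lambda(\infty)=\infty$, so there is a unique $\kappa>2$ with

$$\Lambda(\kappa)=1 .\tag{4}$$

It satisfies $\kappa\to\infty$ as $\nu\downarrow2$ and $\kappa\to2$ as $\nu\uparrow3$. For example, $\kappa\approx5.86$ at $\nu=5/2$.

Throughout, $N$ is sufficiently large. Positive constants $c,C$ may depend on $a,\eta,\lambda$ and on fixed cut-offs, but not on $N$ or the state. Primes denote values after the next mistake, $\Delta$ denotes the increment, and one-step expectations are conditional on the present state.

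We use one standard fact [14, 15]. If martingale differences are bounded in $L^j$ for some $1<j\le2$, then their partial sums are almost surely $o(n)$, and the maximum modulus of the first $n$ partial sums is $O(n^{1/j})$ in probability.

## 3 From the Weights to Two Order Parameters

Let $R>0$. Put $\alpha^2=a^2N-\lambda^2$ and $e=(A-\lambda B)/\alpha$, and decompose

$$J/R=B+(m/\alpha)\,e+V,\qquad V\perp B,e,\qquad s=\sigma|V| .$$

Thus $m=S/R-\lambda$ is the error in the student's effective threshold, $s$ measures the error in all other directions, and

$$\tan^2\theta=s^2/\sigma^2+m^2/\alpha^2 .$$

We abbreviate

$$r=|m|+s,\qquad X=m/s,\qquad Y=1+|X|=r/s,\qquad\delta=r+N^{-1/2} .$$

An input enters through four independent variables:

- the teacher field $h=B\cdot\xi\sim\mathcal N(\lambda,\sigma^2)$, whose density we call $\rho$;
- its component $\alpha d$ along $e$, where $d=1+\sigma\zeta/\alpha$ and $\zeta$ is standard normal;
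- its component $\sigma z$ along $V$, where $z$ is standard normal;
- the squared length $\sigma^2N\chi$ of the remainder, where $N\chi\sim\chi^2_{N-3}$.

The student field is $R(h+u)$ with $u=md+sz$. A mistake occurs exactly when $h=-(1-U)u$ for some $U\in(0,1)$, and the student field is then $RUu$. Hence the law of $(z,\zeta,\chi,U)$ given a mistake is the product law, with $U$ uniform, reweighted by

$$W=|u|\,\rho(-(1-U)u).$$

Writing $w=R'/R=1+\eta U(1-U)u^2/N$, the rule (2) becomes exactly

$$w\,m'=m-\frac{\eta\alpha^2}N\,d\,Uu,\qquad w^2s'^2=\Big(s-\frac{\eta\sigma^2}NUuz\Big)^2+\frac{\eta^2\sigma^4}NU^2u^2\chi .\tag{5}$$

Let $\Xi$ denote any variable bounded by $C(1+|z|+|\zeta|+\chi+1/\chi)^C$. Put $H(u)=\int_{-u}^0\rho(h)\,dh$, so that $|H(u)|\asymp\min(1,|u|)$. Integrating $W$ over $U$ gives $|H(u)|$, and $u$ is Gaussian with second moment $\asymp r^2$. Therefore, in every state,

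$$E_g\asymp\min(1,r),\qquad\mathbb P(U\ge\tfrac12\mid u)=H(u/2)/H(u)\ge c .\tag{6}$$

Moreover the reweighted density of $(z,\zeta,\chi)$ is at most $C(1+|z|+|\zeta|)$, so every $\Xi$ has bounded moments. Since $w\ge1$, equation (5) gives

$$|m'|\le|1-\nu U||m|+\Xi\,(s+N^{-1/2}|m|),\qquad s'\le s+\Xi rN^{-1/2},\qquad s'^2\le s^2+\Xi r^2/N .\tag{7}$$

Two $N$-independent chains approximate (5). The **inner chain** applies when $r$ is small. Put $u_1=m+sz$, and let $\langle\cdots\rangle$ be the average over $(z,U)$ with weight $|u_1|$. The step is $m\mapsto m-\nu Uu_1$. In terms of $X$ its kernel is

$$P\phi(X)=\frac{\mathbb E\big[\,|X+z|\;\phi(X-\nu U(X+z))\big]}{\mathbb E|X+z|}.$$

This kernel is Feller, has a strictly positive density, and satisfies $P|X|\le\Lambda(1)|X|+C$. For $\nu<3$ it therefore has a unique invariant probability measure $\pi$.

The **outer chain** applies when $s\ll|m|$. Its step is $m\mapsto(1-\nu U)m$, where $U$ has density proportional to $\rho(-(1-U)m)$. Equivalently,

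$$P_0F(m)=\frac1{H(m)}\int_{-m}^0F(-bm-\nu h)\,\rho(h)\,dh .$$

For small $m$ the multiplier is uniform on $[-b,1]$. For large $m$ it is close to $-b$. The difference between these two limits is the source of the collapse.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Fix $L$ and let $r\le L$. Let $p\ge1$ range over a bounded set, and let $F$ satisfy $F(0)=0$ and $|dF/dy|\le|y|^{p-1}$. Then, uniformly in $F$ and $p$,*

$$|\Delta s^2|\le\Xi r^2/N,\qquad s^2/s'^2\le1+\Xi/N,\tag{8}$$

$$\mathbb EF(m')=\langle F(m-\nu Uu_1)\rangle+O(\delta r^p),\tag{9}$$

$$\mathbb EF(m')=P_0F(m)+O(sr^{p-1}+N^{-1/2}r^p),\tag{10}$$

$$\mathbb E|m'|^p=\Lambda(p)|m|^p+O(sr^{p-1}+\delta r^p).\tag{11}$$

*With $M=\langle u_1^2\rangle\asymp r^2$ one also has*

$$\begin{aligned}\mathbb E\Delta m^2&=2\nu s^2-\tfrac13\nu(3-\nu)M+O(\delta r^2),\\ N\,\mathbb E\Delta s^2&=-2\eta\sigma^2s^2+\tfrac13\eta^2\sigma^4M+O(\delta r^2).\end{aligned}\tag{12}$$

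Both lines of (12) contain the same unknown $M$, and two linear combinations of them are useful. The first eliminates $s^2$. Put $Z=s^2+\sigma^2m^2/(a^2N)$, which is comparable to $\tan^2\theta$. If $\eta<3$, there is an $r_*>0$ such that

$$N\,\mathbb E\Delta Z=-\tfrac13\eta\sigma^2(3-\eta)M+O(\delta r^2)\le-cr^2\qquad(r\le r_*).\tag{13}$$

So the teacher is locally stable in mean square for every $\eta<3$. The second combination eliminates $M$, and gives the rate of learning without any knowledge of $\pi$.

**Lemma 2.** *Let $\eta<3$, $2<p\le3$, $s>0$ and $r\le L$. Put $G=N\log s^2+\beta X^2$ with $\beta=\eta^2\sigma^4/[\nu(3-\nu)]$. Then*

$$|\mathbb E\Delta G+2/\gamma|\le C(s+N^{-1/2})^{p-2}\,Y^p,\qquad|\Delta G|\le\Xi Y^2,\qquad |X'|\le\Xi Y .$$

## 4 Below Threshold: a Basin of Finite Width

**Theorem 1.** *(i) If $\eta<3$, $\nu<2$ and $R_0>0$, the student learns directly with probability at least $1-Cr_0^2$.*

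*(ii) If $\eta<2$, then $\theta_k\to0$ almost surely, for every $J_0\ne0$.*

*Proof.* (i) We may assume $r_0\le1$. We always have $|1-\nu U|\le1$, and by (6) this factor is at most $\max(1-\nu/2,\nu-1)<1$ with probability at least $c$. So (7) gives, in every state,

$$\mathbb Em'^4\le(1-c)m^4+Cs^4,\qquad N\,\mathbb E\Delta Z\le Cr^2 .$$

Let $\mathcal V=NZ+Km^4$, and consider states with $s\le s_*\le r_*/2$. If $r\le r_*$, then (13) bounds the drift of $\mathcal V$ by $-cr^2+CKs^4$. If $r>r_*$, then $|m|\ge r/2$, and the drift is at most $Cr^2-cKr_*^2r^2+CKs^4$. Choosing first $K$ large and then $s_*$ small, we obtain $\mathbb E\Delta\mathcal V\le-cr^2$ in both cases.

Hence $Z$ ever exceeds $s_*^2$ with probability at most $\mathcal V_0/(Ns_*^2)\le Cr_0^2$. If it never does, then $\theta_k\le\pi/4$ throughout and $\sum r_k^2<\infty$ almost surely.

(ii) For $R>0$ we have

$$\Delta Q=-\frac\eta NR^2(Uu)^2\Big(2-\eta\,\frac{|\xi|^2}N\Big).$$

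Given a mistake, $h$ has bounded moments: $|h|\le|u|\le\Xi$ if $r\le1$, and $E_g\ge c$ otherwise. Since $\chi$ is independent of the occurrence of a mistake, $|\xi|^2/N=1+O(N^{-1/2})$ in $L^2$. Also $\mathbb E(Uu)^4\le Cr^4$, and $\mathbb E(Uu)^2\ge cr^2$ by (6). Thus $\mathbb E\Delta Q\le-cR^2r^2/N$. As $R$ never decreases, $\sum r_k^2<\infty$ almost surely.

If $R\le0$, any mistake with $\eta|J\cdot\xi||h|/N>|J|$ makes $R$ positive. The probability of such an input is positive and lower semicontinuous on the compact set $\{|J|=1,R\le0\}$, and is therefore bounded below at fixed $N$. So $R$ eventually becomes positive. ∎

## 5 Above Threshold: Collapse onto the Bias

**Lemma 3.** *Let $\nu>2$ and let $\epsilon$ be small. There are $c,C>0$ such that, if $|S_0|\ge\ell\sqrt{Q_0}$, then with probability at least $1-Ce^{-c\ell^2}$ condition (3) holds for all $C\log N\le k\le e^{cN}$.*

*Proof.* Call a mistake *good* if

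$$|J\cdot\xi-S|\le\epsilon'|S|,\qquad\Big|\frac{A\cdot\xi}{a^2N}-1\Big|\le\epsilon',\qquad\Big|\frac{|\xi|^2}N-1\Big|\le\epsilon',\qquad|h|\le\epsilon'\sqrt N,$$

where $\epsilon'\ll\epsilon$. Each teacher label has probability bounded below, so $E_g\ge c$ once $S^2/Q$ is large. Since $S^2/Q\le a^2N$, standard tail bounds show that a mistake fails to be good with probability at most $C\exp(-cS^2/Q)$.

On a good mistake, (2) gives

$$S'=-(b+O(\epsilon'))S,\qquad Q'=Q+\big(\eta(\eta-2)+O(\epsilon')\big)\frac{S^2}N,\qquad|\Delta R|\le\frac{C\epsilon'|S|}{\sqrt N}.$$

Put $y=a^2NQ/S^2$, $y_*=(\eta-2)/(\nu-2)$ and $\tilde R=\sqrt N|R/S|$. We have $(b^2-1)y_*=\nu(\eta-2)$ and $b>1$, so for small $\epsilon'$

$$|y'-y_*|\le|y-y_*|/b+C\epsilon',\qquad\tilde R'\le\tilde R/\sqrt b+C\epsilon' .$$

Initially $y\le a^2N/\ell^2$ and $\tilde R\le\sqrt N/\ell$, and always $|\cos\theta|\le a\tilde R$. So, as long as all mistakes are good, (3) holds for $k\ge C\log N$, and $S_k^2/Q_k\ge c\min(b^k\ell^2,N)$ for all $k$. Summing the failure probabilities over $k\le e^{c'N}$, with $c'$ small, gives at most $Ce^{-c\ell^2}$. ∎

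Since $S$ changes sign at every mistake, the collapsed student simply predicts the label of the previous example.

**Theorem 2.** *Let $\nu>2$ and $\liminf_N\sin\theta_0>0$. With probability tending to one the student collapses, and the collapse begins within $O(\log N)$ mistakes. The same holds for independent $\pm1$ inputs with mean $a$, provided $\max_i|B_i|\to0$ and $\max_i|J_{0,i}|/|J_0|\to0$.*

*Proof.* Fix a large $\ell$. While $|S|<\ell\sqrt Q$ and $\sin\theta\ge c$, the pair $(J\cdot\xi/|J|,h)$ is Gaussian with bounded mean and uniformly non-degenerate covariance. So with probability at least $c(\ell)>0$ the next mistake has $J\cdot\xi/|J|\in[2\ell,3\ell]$ and $h<0$. Up to an event of probability $o(1)$, this gives $|S'|\ge\ell\sqrt{Q'}$.

In these states $E_g\ge c(\ell)$, so $|\Delta J|/|J|=O(N^{-1/2})$ in probability, and $\theta$ changes by $o(1)$ in any fixed number $K$ of steps. Thus Lemma 3 becomes applicable within $K$ mistakes, with probability at least $1-(1-c(\ell))^K-o(1)$. Let $N$, $K$ and $\ell$ tend to infinity in this order.

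For $\pm1$ inputs, Lemma 3 holds with the same proof, using Hoeffding's inequality and the central limit theorem for $h$. The property $\max_i|J_i|/|J|\to0$ survives $K$ steps, so the pair above is asymptotically Gaussian, which is all we used. ∎

## 6 The Edge of the Basin: Survival Probability

In this section $2/a^2<\eta<3$. Let $q(m)$ be the probability that the outer chain started at $m$ tends to infinity in modulus, so that $P_0q=q$. Put $F_p=q^{p/\kappa}$. The following lemma is proved in Appendix B.

**Lemma 4.** *(i) $q(m)\asymp\min(1,|m|^\kappa)$, and $q(m)\to1$ as $|m|\to\infty$.*

*(ii) $|dq/dm|\le C\min(1,|m|^{\kappa-1})$.*

*(iii) $q(m)\sim c_q|m|^\kappa$ as $m\to0$, for some $c_q>0$.*

*(iv) For each $L$ there is $c>0$ such that $P_0F_p\le(1-c(\kappa-p))F_p$ on $[-L,L]$, for all $\kappa/2\le p\le\kappa$.*

Define

$$g(X)=P|\cdot|^\kappa(X)-|X|^\kappa,\qquad\Gamma=\frac{\gamma\,\sigma^\kappa\,c_q}\kappa\int g\,d\pi .\tag{14}$$

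**Theorem 3.** *Let $2/a^2<\eta<3$. Then $0<\Gamma<\infty$. Suppose that $\theta_0\to0$, $m_0=O(\theta_0)$ and $N\theta_0^\kappa\to x\in[0,\infty]$. Then*

$$\mathbb P(\text{the student learns directly})\to e^{-\Gamma x},\qquad\mathbb P(\text{the student collapses})\to1-e^{-\Gamma x}.$$

The condition $m_0=O(\theta_0)$ holds in probability when $J_0$ is obtained by rotating $B$ in a uniformly random direction. It implies $s_0\sim\sigma\theta_0$.

By (i) and (ii) of Lemma 4, $|dF_p/dm|\le C|m|^{p-1}$. So (10) and (iv) give, for $r\le L$ and $\kappa/2\le p\le\kappa$,

$$\mathbb E\Delta F_p\le-c(\kappa-p)|m|^p+C(sr^{p-1}+N^{-1/2}r^p).\tag{15}$$

We first show that a student well inside the basin is safe for all time.

**Lemma 5.** *With $p=\kappa-1/\log N$, the student fails to learn directly with probability at most $C(|m_0|^p+Ns_0^p)$.*

*Proof.* We work in the region $r\le r_*$, decreasing $r_*$ if necessary. Since $\Lambda(p-1)\le1-c$, the bounds (7) and (11) give

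$$\mathbb E\Delta(s|m|^{p-1})\le-c\,sr^{p-1}+Cs^p+CN^{-1/2}r^p .\tag{16}$$

Here the error $s^2r^{p-2}$ has been absorbed by treating small and non-small $s/r$ separately.

Next, $|\Delta Z|\le\Xi r^2/N$ and $r^2/N\le CZ$. A second-order expansion and (13) give

$$N\,\mathbb E\Delta Z^{p/2}\le Z^{p/2-1}r^2\Big(-c+\frac{Cr^2}{NZ}\Big)\le-cs^p+CN^{1-p/2}r^p .\tag{17}$$

For the last step, note that either the bracket is at most $-c/2$, or $Z\asymp r^2/N$.

Put $\mathcal V=F_p(m)+K_1s|m|^{p-1}+K_2NZ^{p/2}$, and choose first $K_1$ and then $K_2$ large. Adding (15)–(17), we find

$$\mathbb E\Delta\mathcal V\le-\frac{c|m|^p}{\log N}-sr^{p-1}+C(N^{-1/2}+N^{1-p/2})r^p\le-\frac{c'r^p}{\log N},$$

where the last inequality uses $\kappa>2$. We have $\mathcal V\ge c$ whenever $r>r_*$, and $\mathcal V_0\le C(|m_0|^p+Ns_0^p)$. This bounds the probability of leaving the region. If the student never leaves it, then $\sum r_k^p<\infty$ almost surely. ∎

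*Proof of Theorem 3.* For $p$ as in Lemma 5,

$$Ns^p=e^{1/\kappa}(Ns^\kappa)^{p/\kappa}.\tag{18}$$

This settles the case $x=0$. Now let $x>0$. The natural number of mistakes is $n=s_0^{-\kappa}$, and

$$\frac n{\gamma N}\to\vartheta=\frac1{\gamma\sigma^\kappa x}\in[0,\infty),\qquad s_0\gg N^{-1/2}.$$

Fix $T$ and $L$. Let $\tau$ be the first $k$ at which $|m_k|>L$ or $s_k/s_0\notin[\frac12e^{-\vartheta T},2]$. From now on $p$ is a fixed number with $\max(2,\kappa-1)<p<\kappa$.

*Step 1: moments of the fast variable.* Before $\tau$, inequality (15) and Young's inequality give $\mathbb EF_p(m')\le(1-c)F_p(m)+Cs_0^p$. Since $m_0=O(s_0)$, iteration yields

$$\sup_k\mathbb E[Y_k^p;\,k<\tau]\le C.\tag{19}$$

*Step 2: the slow variable is deterministic.* Apply Lemma 2 with exponent $p_1=\min(p,3)$, up to time $\tau\wedge Tn$. By (19), the accumulated error in the drift of $G$ is $o(n)$ in $L^1$. The martingale part of $G$ and $\max_kX_k^2$ are both $O(n^{2/p_1})$ in probability. Since $n=O(N)$, we obtain

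$$\max_{k\le\tau\wedge Tn}\big|\log(s_k/s_0)+\vartheta k/n\big|\to0\quad\text{in probability}.\tag{20}$$

In particular, up to probability $o(1)$, the event $\tau\le Tn$ implies $|m_\tau|>L$.

*Step 3: the risk per mistake.* Before $\tau$ we have $N^{-1/2}r\le s$. So (10) and $P_0q=q$ give

$$|\mathbb E\Delta q|\le Cs^\kappa Y^{\kappa-1}.\tag{21}$$

On the other hand, (9), Lemma 4(iii) and dominated convergence give, uniformly for bounded $X$,

$$\mathbb E\Delta q=s^\kappa\,[c_qg(X)+o(1)].\tag{22}$$

Consequently the continuous function $g$ satisfies $|g|\le CY^{\kappa-1}$.

We claim that $g(X)>0$ for $X\neq0$. By symmetry take $X>0$ and $s=1$. The function $\psi(u)=\int_0^1|X-\nu Uu|^\kappa dU$ is strictly convex, and $\psi(0)=\psi(X)=X^\kappa$ by (4). It is therefore increasing for $u\ge X$. Gaussian integration by parts gives

$$\langle u_1\rangle=X+\frac{\mathbb E\operatorname{sgn}(X+z)}{\mathbb E|X+z|}>X .$$

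By Jensen's inequality, $\langle\psi(u_1)\rangle\ge\psi(\langle u_1\rangle)>X^\kappa$, as claimed.

*Step 4: averaging.* We use occupation measures, as in [16]. Pass to a subsequence along which $\mathbb P(\tau\le tn)\to\Phi(t)$ at all continuity points $t<T$ of a monotone function $\Phi$. For such $t$ define

$$\mu_N(\phi)=\frac1n\,\mathbb E\sum_{k<\tau\wedge tn}e^{-\kappa\vartheta k/n}\phi(X_k).$$

By (19) these measures have bounded $p$-th moments. Their masses converge to $\int_0^te^{-\kappa\vartheta t'}(1-\Phi(t'))\,dt'$.

For bounded Lipschitz $\phi$, equations (8) and (9) give $\mathbb E\phi(X')=P\phi(X)+o(1)$, uniformly for bounded $X$. Summation by parts then gives $\mu_N(P\phi-\phi)\to0$. Every limit of $\mu_N$ is therefore invariant, and so is a multiple of $\pi$.

Now sum the increments of $q$ and use (20)–(22). The terms with large $X$ are negligible by (19) and (21), because $\kappa-1<p$. Since $q(m_0)\to0$, we find

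$$\mathbb E\,q(m_{\tau\wedge\lfloor tn\rfloor})\to I(t)=\int_0^t(1-\Phi)\,d\Theta,\qquad\Theta(t)=c_q\,\pi(g)\int_0^te^{-\kappa\vartheta t'}dt' .$$

Here $\pi(g)>0$ by Step 3. It is finite because $P|X|^p\le(1-c)|X|^p+C$, which gives $\pi$ a finite $p$-th moment. Thus $0<\Gamma<\infty$ and $\Theta(\infty)=\Gamma x$.

*Step 5: the limit law.* By (19), $\mathbb E[q(m_k);k<\tau]\to0$ uniformly in $k$. With $q_L=\inf_{|m|>L}q(m)$, Step 2 then gives $q_L\Phi\le I\le\Phi$. Hence

$$1-I/q_L\le dI/d\Theta\le1-I,$$

and integration yields

$$q_L(1-e^{-\Theta(t)})\le\Phi(t)\le(1-e^{-\Theta(t)})/q_L .\tag{23}$$

On $\{\tau\le tn\}$ we have, up to probability $o(1)$ and for large $L$,

$$\frac{|S_\tau|}{\sqrt{Q_\tau}}=\frac{|m_\tau+\lambda|}{\sqrt{1+s_\tau^2/\sigma^2+m_\tau^2/\alpha^2}}\ge\frac L2 .$$

By Lemma 3 the student then collapses with conditional probability at least $1-Ce^{-cL^2}$.

On $\{\tau>tn\}$ the angle has remained $o(1)$. If $x<\infty$, then at step $\lfloor tn\rfloor$ we have $m\to0$ and $Ns^\kappa\to\sigma^\kappa xe^{-\kappa\vartheta t}$ in probability. By Lemma 5 and (18), the student then learns directly with conditional probability at least $1-Cxe^{-\kappa\vartheta t}-o(1)$.

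The constants in these last two bounds do not depend on $T$ or $L$. Let $T$, $t$ and $L$ tend to infinity, so that $q_L\to1$ in (23). The probabilities of collapse and of direct learning then have lower limits at least $1-e^{-\Gamma x}$ and $e^{-\Gamma x}$, respectively. Since the events are disjoint, both limits exist and take these values. ∎

## 7 The Asymptotic Learning Curve

The generalisation error fluctuates with the fast variable, so we state its decay in averaged form. A curve $E_g=\gamma/t$ corresponds to $\int^tE_g\sim\gamma\log t$.

**Theorem 4.** *Let $\eta<3$, and let $J_0$ not be a multiple of $B$. Almost surely on the event $\{\theta_k\to0\}$,*

$$\limsup_{t\to\infty}\left|\frac1{\log t}\int_0^tE_g(t')\,dt'-\gamma\right|\le CN^{-c},$$

*with $\gamma$ given by (1).*

*Proof.* Since $\nu<3$, we can choose $2<p<\bar p\le3$ with $\Lambda(p),\Lambda(\bar p)<1$. By (8) and (11), for $r\le r_*$ with $r_*$ small,

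$$\mathbb E|X'|^j\le(1-c)|X|^j+C\qquad(j=p,\bar p).\tag{24}$$

Restart the chain at any step $k_0\ge1$ with $r\le r_*$, noting that $s>0$ there almost surely. Let $\tau$ be the exit time from this region. It suffices to argue on $\{\tau=\infty,\ r_k\to0\}$, since these events cover $\{\theta_k\to0\}$ as $k_0$ varies.

By (24), $\sup_k\mathbb E[Y_k^{\bar p};k<\tau]<\infty$. The Borel–Cantelli lemma gives $X_k^2=o(k)$. The martingale parts of the stopped processes $|X_k|^p$ and $G_k$ have increments bounded in $L^{\bar p/p}$, so they are $o(k)$. Summing (24) with $j=p$ now gives

$$\limsup_k\frac1k\sum_{i<k}Y_i^p\le C .$$

By Lemma 2, all limit points of $G_k/k$ lie within $CN^{1-p/2}$ of $-2/\gamma$. Since $r_k=s_kY_k$, all limit points of $(N/k)\log(1/r_k)$ lie within $CN^{1-p/2}$ of $1/\gamma$.

The number $n_k$ of examples spent in state $J_k$ is geometric with parameter $E_g(J_k)\asymp r_k$. The variable $w_k=n_kE_g(J_k)$ has conditional mean one and variance at most one, and $\mathbb P(w_k\le y)\le y$. Hence $\sum_{i<k}w_i\sim k$ and $\log w_k=o(k)$ almost surely.

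At the time $t_k$ of the $k$-th mistake we therefore have $\int_0^{t_k}E_g\sim k/N$, while all limit points of $(N/k)\log t_k$ lie within $CN^{1-p/2}$ of $1/\gamma$. Monotonicity extends the conclusion to all $t$. ∎

As $a\to0$, formula (1) reduces to the known coefficient $3/[\eta(3-\eta)]$ of [2, 3], and any bias increases it. It does not depend on the teacher–bias overlap $\lambda$, unlike the prefactor found for the perceptron rule in [5].

Minimising (1) over $\eta$ gives

$$\eta_*=\frac3{1+\sigma},\qquad\gamma_*=\frac{(1+\sigma)^2}{3\sigma^2},\qquad\eta_*a^2=3(1-\sigma).$$

So $\eta_*a^2>2$ precisely when $a^2>8/9$. For such data the asymptotically best learning rate makes the student collapse from every fixed initial angle.

## 8 Discussion

A structural bias separates local stability of the AdaTron from its ability to learn. Local stability requires only $\eta<3$. Direct learning from a fixed angle also fails once $\eta>2/a^2$. Between these thresholds the basin shrinks as a power of $N$, with an exponent that varies continuously with $\eta a^2$.

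The fluctuations of the fast variable cannot be neglected here. Setting $m=0$ in (12), which is the analogue of the approximation used for the perceptron rule in [5], would give the coefficient $3/[\eta\sigma^2(3-\eta\sigma^2)]$ instead of (1), and would miss the collapse altogether.

Our results have three limitations. Theorems 1, 3 and 4 are proved for Gaussian inputs only. Theorem 4 takes $t\to\infty$ before $N\to\infty$, and concerns a logarithmic average. Finally, we have not determined the basin on the line $\nu=2$, nor whether convergence is global when $2\le\eta<3$ and $\nu<2$.

## Appendix A: One-Step Averages

*Proof of Lemma 1.* For $r\le L$ we have $w-1\le\Xi r^2/N$. Expanding (5) gives

$$N\Delta s^2=-2\eta\sigma^2sUuz+\eta^2\sigma^4U^2u^2\chi+O(\Xi r^2/N+\Xi r^4),\tag{25}$$

which implies the first bound in (8). For the second, use

$$\min_y\,[(s-yz)^2+y^2N\chi]=\frac{s^2N\chi}{N\chi+z^2}.$$

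By (5), this gives $s^2/s'^2\le w^2(1+z^2/N\chi)$.

For two weights $W,W_0$ and two variables $f,f_0$, put $\bar f_0=\mathbb E[W_0f_0]/\mathbb EW_0$, with expectations in the product law. Then

$$\left|\frac{\mathbb E[Wf]}{\mathbb EW}-\bar f_0\right|\le\frac{\mathbb E|Wf-W_0f_0|+|\bar f_0|\,\mathbb E|W-W_0|}{\mathbb EW},\tag{26}$$

and $\mathbb EW\ge cr$ by (6). The map $u\mapsto|u|\rho(-(1-U)u)$ is Lipschitz, uniformly in $U$.

For (9), take $W_0=|u_1|\rho(0)$ and use

$$|W-W_0|\le\Xi\delta r,\qquad|m'-(m-\nu Uu_1)|\le\Xi rN^{-1/2}.$$

For (10), which is trivial if $m=0$, take $W_0=|m|\rho(-(1-U)m)$ and use

$$|W-W_0|+|m'-(1-\nu U)m|\le\Xi\,(s+rN^{-1/2}).$$

In both cases $|F(y_1)-F(y_2)|\le|y_1-y_2|\max_i|y_i|^{p-1}$, and (26) gives the claim. Equation (11) follows from (10), because under $P_0$ the density of $U$ is $1+O(|m|)$.

Finally, Gaussian integration by parts gives $\mathbb E[z\,u_1|u_1|]=2s\,\mathbb E|u_1|$. Hence

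$$\langle zu_1\rangle=2s,\qquad m\langle u_1\rangle=M-2s^2 .$$

Under $\langle\cdots\rangle$ the variable $U$ is uniform and independent of $z$. So (9) gives

$$\mathbb E\Delta m^2=-\nu(M-2s^2)+\tfrac13\nu^2M+O(\delta r^2).$$

Applying (26) to (25), with $\mathbb E\chi=1-3/N$, gives the second line of (12). ∎

*Proof of Lemma 2.* Put $y=s'^2/s^2-1$. By (8), $|y|\le\Xi Y^2/N$ and $1/(1+y)\le\Xi$. Together with (7), this gives the bounds on $|X'|$ and $|\Delta G|$. It also gives

$$N|\log(1+y)-y|\le\Xi N|y|^{p/2}\le\Xi N^{1-p/2}Y^p,$$

$$|X'^2-m'^2/s^2|\le\Xi Y^2\min(1,|y|)\le\Xi N^{1-p/2}Y^p .$$

Up to these errors, $\mathbb E\Delta G=(N\,\mathbb E\Delta s^2+\beta\,\mathbb E\Delta m^2)/s^2$. Our choice of $\beta$ cancels $M$ in (12), and leaves

$$-2\eta\sigma^2+2\nu\beta+O(\delta Y^2)=-\frac{2\eta\sigma^2(3-\eta)}{3-\nu}+O(\delta Y^2).$$

The leading term is $-2/\gamma$. Since $r\le Cr^{p-2}=C(sY)^{p-2}$, the error has the stated form. ∎

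## Appendix B: The Escape Function

Here we prove Lemma 4. All steps refer to the outer chain, for which $m'=-bm-\nu h$ and $|m'|\le b|m|$.

**(i)** Put $b_1=(1+b)/2>1$. The event $|m'|\ge b_1|m|$ occurs whenever $|h|\le(b-b_1)|m|/\nu$. Its probability is at least $c$ for all $m\neq0$, and also at least $1-Ce^{-cm^2}$. Multiplying these bounds along a geometrically growing path shows that $q(m)\to1$ at infinity, and that $q$ is bounded below outside any neighbourhood of zero.

Near zero, $P_0|m|^p=(\Lambda(p)+O(|m|))|m|^p$. We have $\Lambda(\kappa)=1<\Lambda(\kappa+1)$. So, for $K$ large and then $\epsilon$ small, $|m|^\kappa+K|m|^{\kappa+1}$ is subharmonic and $|m|^\kappa-K|m|^{\kappa+1}$ is superharmonic on $|m|\le\epsilon$. Both are comparable to $|m|^\kappa$ on $|m|\le b\epsilon$.

Since $\Lambda(1)<1$, a path that stays in $[-\epsilon,\epsilon]$ almost surely tends to zero. By optional stopping, the probability of leaving this interval is $\asymp|m|^\kappa$. Hence so is $q(m)$.

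**(ii)** The equation $P_0q=q$ reads

$$\nu H(m)q(m)=\int_{-bm}^mq(y)\,\rho\Big(-\frac{y+bm}\nu\Big)dy .$$

It shows first that $q$ is continuous, and then that $q$ is continuously differentiable for $m\neq0$. As $\rho$ is bounded and has an integrable derivative, differentiation gives

$$|H(m)|\,|dq/dm|\le C\sup_{|y|\le b|m|}q(y).$$

Now use (i) and $|H(m)|\asymp\min(1,|m|)$.

**(iii)** We follow Goldie's implicit renewal method [9]. Let $D$ be uniform on $[-b,1]$. By (i), the continuous function $\psi(m)=q(m)-\mathbb Eq(Dm)$ is $O(\min(1,|m|^{\kappa+1}))$. Put

$$q_\pm(t)=e^{\kappa t}\,[q(e^{-t})\pm q(-e^{-t})],$$

and define $\psi_\pm$ in the same way. The functions $q_\pm$ are bounded and vanish at $-\infty$, and $|\psi_\pm(t)|\le Ce^{-|t|}$. They satisfy $q_\pm=\mu_\pm*q_\pm+\psi_\pm$, where

$$\mu_+(dy)=\mathbb E\big[|D|^\kappa;\ \log|D|\in dy\big],\qquad\mu_-(dy)=\mathbb E\big[\operatorname{sgn}(D)|D|^\kappa;\ \log|D|\in dy\big].$$

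By (4), $\mu_+$ is a probability measure. It has a density, and its mean is $\bar\mu=(d\Lambda/dp)(\kappa)>0$. Iteration therefore gives $q_+=\sum_{j\ge0}\mu_+^{*j}*\psi_+$. The key renewal theorem on the line [17, §XI.9] states that such a sum tends to $\bar\mu^{-1}\int\psi_+$ as $t\to\infty$, whenever $\mu_+$ is non-arithmetic with positive mean and $\psi_+$ is directly Riemann integrable. These conditions hold here, so $q_+$ converges.

In $\mu_-$ the contributions from $|D|<1$ cancel. This measure is thus supported on $[0,\log b]$ and has total variation less than one. Taking upper limits of $|q_-|$ in its equation gives $q_-(t)\to0$. Hence $q(m)/|m|^\kappa$ has the same limit from both sides, and this limit is positive by (i).

**(iv)** The ratio $P_0\sqrt q/\sqrt q$ is continuous for $m\ne0$. It is strictly less than one by Jensen's inequality, because $q$ is not constant between $-bm$ and $m$. By (iii) it tends to $\Lambda(\kappa/2)<1$ as $m\to0$. So it is at most $1-c$ on $[-L,L]$.

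Write $F_p=q^{1-j}(\sqrt q)^{\,j}$ with $j=2(1-p/\kappa)\in[0,1]$. Hölder's inequality gives $P_0F_p\le(1-c)^jF_p$, which is the claim. ∎
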